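# Exact change-point selection by the double fused Lasso under isotropic designs: the best attainable probability and a sharp rank threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** The double fused Lasso of Li, Kong and Su is known to estimate a coefficient matrix consistently. We determine how far this guarantee can be strengthened to exact selection of the rank and the change points, for linear regression with isotropic designs and Gaussian errors. In fixed dimension, for matrices in general position, we find the largest limiting probability of exact selection over all consistent tunings, including data-driven ones. It is the probability that Gaussian bridges stay in explicit cones. It can equal one although almost every column is a staircase, on which the fused Lasso alone fails. For a matrix with $q$ columns, rank $r\ge2$ and Gaussian loadings, whose successive factor jumps make an angle $\theta>0$, we prove a sharp threshold at $r/q=\rho$, where
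$$\frac1{\pi\rho}-\cot(\pi\rho)=\tan\frac\theta2 .$$
Below it, selection is exact with high probability if the segments are balanced and not exponentially many, and the signal and sample size are large enough. Above it, accurate solutions have false change points with high probability, however strong the signal.

**MSC2020 subject classifications:** Primary 62J07, 62F12; secondary 60D05.

**Keywords and phrases:** Change point, fused Lasso, matrix-variate regression, nuclear norm, phase transition.

## 1. Introduction

A matrix-valued predictor often records $q$ variables at $m$ successive times, such as the hourly weather used to explain daily bicycle rentals. One then wants to know how many patterns drive the response and at which times the effects change. Zhou and Li [18] introduced the model
$$y_i=\langle X_i,B^*\rangle+\langle z_i,\gamma^*\rangle+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$
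with $X_i\in\mathbb R^{m\times q}$ and $z_i\in\mathbb R^p$. Li, Kong and Su [9] proposed the double fused Lasso regularized matrix regression (DFMR)
$$\min_{B,\gamma}\ \frac12\sum_{i=1}^n(y_i-\langle X_i,B\rangle-\langle z_i,\gamma\rangle)^2+\lambda_1\|B\|_*+\lambda_2\|DB\|_1+\lambda_3\|\gamma\|_1+\lambda_4\|D\gamma\|_1, \tag{1.2}$$
where $D$ takes differences of successive rows. Their statistical guarantee is consistency in Frobenius norm when $\max\{mq,p\}/n\to0$. It does not say whether the estimated rank and change points are correct.

Each penalty has been studied separately. Bach [2] analyzed rank consistency for the nuclear norm. For the fused Lasso [15], Qian and Jia [10] and Rojas and Wahlberg [12] identified the staircase effect: two successive jumps of the same sign produce false change points between them. Known alternatives change the procedure, by preconditioning [10], reweighting [8] or using a group penalty [3]. Hejný et al. [8] obtained limiting pattern probabilities for polyhedral penalties, a class that excludes (1.2). Vaiter, Peyré and Fadili [16] gave an abstract sufficient condition for partly smooth penalties. It is also necessary except in a boundary case, and staircases fall in that case.

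In this paper, we determine when the nuclear norm removes the staircase effect. The relevant object is a cone in the row space of $B^*$, which we call the stair cone. It yields a lower bound on the probability of a selection error for every consistent tuning, and the bound is attained (Theorem 2.1). When the stair cones are trivial with a margin, selection can be exact even for $n\ll mq$ (Theorem 3.1). In a Gaussian factor model, the two regimes meet at an explicit value of $r/q$ (Theorem 3.2). To our knowledge, no selection result for (1.2) was previously available.

The proofs use the primal-dual witness method [17] and Gordon's inequality [7, 14]. The threshold problem resembles that of Candès and Sur [6] for logistic regression, where a random subspace also meets a cone that depends on it. We follow them in separating the signal coordinates from the rest.

Section 2 treats fixed dimension and Section 3 growing dimension. Section 4 gives examples and Section 5 concludes. All proofs are in the Appendix.

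We use the following notation. The rows of a matrix $M$ are vectors $M_i$, and $(DM)_i=M_{i+1}-M_i$. The nuclear, spectral, Frobenius and entrywise $L_1$ norms are $\|M\|_*$, $\|M\|_2$, $\|M\|_F$ and $\|M\|_1$. The $r$th singular value is $\sigma_r(M)$, and $\|x\|$ is the Euclidean norm. The matrices $\mathbb X$ and $\mathbb Z$ have rows $\mathrm{vec}(X_i)$ and $z_i$. The matrix $B^*$ has rank $r$ and row space $\mathcal V\subset\mathbb R^q$, and $P$ is the orthogonal projector onto $\mathcal V$. Positive constants $c,C$ may change from line to line.

## 2. Selection in fixed dimension

### 2.1. Stair cones

An index $i$ is a *change point* of $B$ if $(DB)_i\ne0$. Let $\tau_1<\dots<\tau_J$ be the change points of $B^*$, where $J\ge1$, and set $\tau_0=0$ and $\tau_{J+1}=m$. The segments are $I_j=\{\tau_j+1,\dots,\tau_{j+1}\}$, with lengths $L_j$, for $0\le j\le J$. Those with $1\le j<J$ are *interior*. A change point of an estimate is *false* if it is not one of the $\tau_j$.

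Write $d_j=(DB^*)_{\tau_j}$ and $s_j=\mathrm{sign}(d_j)$, and put $s_0=s_{J+1}=0$. Define
$$\bar s_j=\tfrac12(s_j+s_{j+1}),\qquad \psi_j(x)=\|x\|_1-\langle\bar s_j,x\rangle\ge0,\qquad \mathcal C_j=\{x\in\mathcal V:\psi_j(x)=0\}.$$
We call $\mathcal C_j$ the *stair cone* of $I_j$. For the two end segments it is $\{0\}$. For an interior segment whose jumps have no zero entries, it consists of the $x\in\mathcal V$ with $x_kd_{jk}\ge0$ and $x_kd_{j+1,k}\ge0$ for all $k$. Whether it is trivial can be decided by a linear program.

For $M\in\mathbb R^{m\times q}$ and $0<t<L_j$, define the bridge
$$N_j(M,t)=\sum_{i=1}^tM_{\tau_j+i}-\frac t{L_j}\sum_{i=1}^{L_j}M_{\tau_j+i}.$$
Let $G$ have independent $N(0,1)$ entries, and set
$$\mathfrak p_j=\mathbb P\big(\langle N_j(G,t),x\rangle\ge0\ \text{ for all }x\in\mathcal C_j,\ 0<t<L_j\big),\qquad \mathfrak p(B^*)=\prod_j\mathfrak p_j.$$
Almost surely, exactly one cyclic shift of the increments of a scalar Gaussian bridge has nonnegative partial sums; this is the classical argument for a formula of Sparre Andersen [13]. Hence $\mathfrak p_j=1/L_j$ if $\mathcal C_j$ is a ray, and $\mathfrak p_j\le1/L_j$ whenever $\mathcal C_j\ne\{0\}$.

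### 2.2. The best attainable probability

Here $m,q,p,B^*,\gamma^*$ are fixed and $n\to\infty$. We use two conditions.

**Condition 1.** The errors are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$, independent of the design, and $n^{-1}(\mathbb X,\mathbb Z)^T(\mathbb X,\mathbb Z)=I+O_P(n^{-1/2})$.

**Condition 2.** No jump $d_j$ has a zero entry, and any $r$ columns of $B^*$ are linearly independent.

Condition 1 covers the independent standard normal predictors simulated in [9]. Condition 2 holds for generic matrices with given rank and change points. A *tuning* is any choice of $\lambda_1,\dots,\lambda_4\ge0$, which may depend on $n$, on the data and on the true parameters. It is *consistent* if the solution $(\hat B,\hat\gamma)$ of (1.2) tends to $(B^*,\gamma^*)$ in probability.

**Theorem 2.1.** *Assume Conditions 1 and 2.*

*(a) For every consistent tuning,*
$$\limsup_{n\to\infty}\mathbb P(\hat B\text{ has no false change point})\le\mathfrak p(B^*).$$

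*(b) Every nonrandom tuning with $\lambda_2/\sqrt n\to\infty$, $\lambda_1/\lambda_2\to\infty$ and $\lambda_1+\lambda_3+\lambda_4=o(n)$ is consistent, and*
$$\lim_{n\to\infty}\mathbb P\big(\mathrm{rank}(\hat B)=r,\ \mathrm{sign}(D\hat B)=\mathrm{sign}(DB^*)\big)=\mathfrak p(B^*).$$

*(c) For consistent tunings with $\lambda_1=0$, the bound in (a) can be replaced by $\prod_{j=1}^{J-1}L_j^{-k_j}$, where $k_j$ is the number of columns in which $s_j$ and $s_{j+1}$ agree.*

**Corollary 2.2.** *Under Conditions 1 and 2, some consistent tuning selects the rank and the change points with probability tending to one if and only if $\mathcal C_j=\{0\}$ for every segment with $L_j\ge2$.*

Without the nuclear norm, every column must reverse direction across every interior segment of length at least two. With it, $r$ reversing columns per segment are enough: a vector in $\mathcal C_j$ vanishes on these columns, and Condition 2 then forces it to be zero. The tuning in (b) is larger than the range $O(\sqrt n)$ considered in [9].

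## 3. Selection in growing dimension

In this section there is no vector predictor.

**Condition 3.** The errors are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$. Either **(O)** the design is fixed and $\mathbb X^T\mathbb X=nI$, or **(G)** the entries of $\mathbb X$ are i.i.d. $N(0,1)$ and independent of the errors.

Accuracy is measured by the relative error
$$\mathrm{Err}(B)=\max\Big\{\frac{\|B-B^*\|_2}{\sigma_r(B^*)},\ \max_{1\le j\le J}\frac{\|(DB)_{\tau_j}-d_j\|}{\|d_j\|}\Big\}.$$

### 3.1. A finite-sample guarantee

**Condition 4.** There are $\kappa,\nu\in(0,1]$ and $L\ge1$ such that

(a) $\psi_j(x)\ge\kappa\sqrt q\,\|x\|$ for all $x\in\mathcal V$ and $0\le j\le J$;

(b) each $d_j$ has at most $\kappa^2q/128$ entries of absolute value at most $\nu\|d_j\|/\sqrt q$;

(c) $\nu L\le L_j\le L$ for all $j$.

Part (a) is a quantitative form of $\mathcal C_j=\{0\}$. Put
$$\ell=r+\log(mq),\qquad a_n=\sigma\sqrt{\frac{q+m\ell}n},\qquad \beta=\min\Big\{\sigma_r(B^*),\ \sqrt L\min_j\|d_j\|\Big\}.$$

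**Theorem 3.1.** *Assume Conditions 3 and 4. There are constants $C_1,C_2,C_3$, depending only on $\kappa$ and $\nu$, with the following property. Suppose that $\beta\ge C_3a_n$ and, under (G), that $n\ge C_3r\ell(m+q)$. Take*
$$\lambda_1=C_1na_n,\qquad\lambda_2=C_2\sigma L\sqrt{n\ell/q}.$$
*Then, with probability at least $1-C_3/(mq)$, every solution $\hat B$ has rank $r$, has exactly the change points $\tau_1,\dots,\tau_J$, and satisfies $\mathrm{Err}(\hat B)\le C_3a_n/\beta$.*

For fixed $r$, the sample size required under (G) is of order $(m+q)\log(mq)$. The design condition in [9] requires $n\ge mq$.

### 3.2. The rank threshold

**Condition 5.** $B^*=FV^T$ with $2\le r\le q$. The loading matrix $V\in\mathbb R^{q\times r}$ has i.i.d. $N(0,1)$ entries, independent of the design and the errors. The factor matrix $F\in\mathbb R^{m\times r}$ is fixed, has rank $r$, and has change points $\tau_1,\dots,\tau_J$ with $J\ge2$. The angle $\theta_j$ between $(DF)_{\tau_j}$ and $(DF)_{\tau_{j+1}}$ is at least $\theta_0>0$ for $1\le j<J$.

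The function $1/\omega-\cot\omega$ increases from $0$ to $\infty$ on $(0,\pi)$. For $0<\theta<\pi$, let $\rho(\theta)\in(0,1)$ be the solution of
$$\frac1{\pi\rho}-\cot(\pi\rho)=\tan\frac\theta2, \tag{3.1}$$
and put $\rho(\pi)=1$.

**Theorem 3.2.** *Assume Conditions 3 and 5, and let $\delta>0$. There are $c,C,\kappa,\nu>0$, depending only on $\delta$ and $\theta_0$, such that the following hold.*

*(a) If $r/q\le\min_j\rho(\theta_j)-\delta$, then Conditions 4(a) and 4(b) hold with probability at least $1-CJe^{-cq}$. On this event Theorem 3.1 gives exact selection, subject to its assumptions on segment lengths, signal and sample size.*

*(b) Suppose that $r/q\ge\rho(\theta_j)+\delta$ for an interior segment with $L_j\ge2$. With probability at least $1-Ce^{-cq}$, every solution with $\mathrm{Err}(\hat B)\le c$ has a false change point inside $I_j$. Under (O) this holds simultaneously for all $\lambda_1,\lambda_2\ge0$. Under (G) it holds for each nonrandom $(\lambda_1,\lambda_2)\ne(0,0)$.*

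Part (b) holds for every $n$ and every signal strength, so more data cannot remove the threshold.

## 4. Examples

### 4.1. Two columns repair all the others

Take $q\ge3$ and three segments, the middle one of length $L$. Let the rows on these segments be $0$, $d_1$ and $d_1+d_2$, where
$$d_1=(1,1,1,\dots,1),\qquad d_2=(-2,-1,1,2,\dots,q-2).$$
Condition 2 holds with $r=2$. The last $q-2$ columns are staircases, so the consistently tuned fused Lasso succeeds with limiting probability at most $L^{-(q-2)}$. The first two columns reverse, so DFMR tuned as in Theorem 2.1(b) succeeds with probability tending to one.

If instead $d_2=d_1$, the rank is one and the stair cone is a ray. The best limiting probability for DFMR is then exactly $1/L$, for every $q$.

### 4.2. Random factors

Let $r/q$ tend to a positive limit, let $J\ge r$ grow polynomially in $q$, and let all segments have the same length $L\ge2$. If the jumps of $F$ are independent standard Gaussian vectors, then $\theta_j\to\pi/2$ uniformly in probability. If its segment levels are such vectors, then $\theta_j\to2\pi/3$. Theorem 3.2, applied conditionally on $F$, gives the thresholds
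$$\rho(\pi/2)\approx0.650,\qquad\rho(2\pi/3)\approx0.795.$$
Above the threshold, a union bound puts a false change point in every interior segment of any accurate solution.

Two simpler calculations miss these values. At $\theta=\pi/2$, counting reversing columns gives only the sufficient bound $1/2$. Treating the signs as independent of $\mathcal V$ and using the kinematic formula of [1] would give $3/4$.

## 5. Concluding remarks

For isotropic designs and generic coefficient matrices, the stair cones decide whether the consistency of DFMR can be strengthened to exact selection. Our lower bounds concern accurate estimates, and do not exclude a heavily biased solution with the right change points. Correlated designs, jumps confined to a few columns, and the logistic version of (1.2) are not treated here.

## Appendix A: Appendix

### A.1. Optimality conditions

Put $\mu_k=\lambda_k/n$. For a solution of (1.2), define
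$$R=\frac1n\sum_i(y_i-\langle X_i,\hat B\rangle-\langle z_i,\hat\gamma\rangle)X_i,\qquad E=R+\hat B-B^*.$$
Optimality in $B$ means that
$$R=\mu_1Q+\mu_2D^TW,\qquad Q\in\partial\|\hat B\|_*,\quad W\in\partial\|\cdot\|_1(D\hat B). \tag{A.1}$$
If $\hat B$ has compact singular value decomposition $U_1\Sigma U_2^T$, the admissible $Q$ are the matrices $U_1U_2^T+Q_\perp$ with $U_1^TQ_\perp=0$, $Q_\perp U_2=0$ and $\|Q_\perp\|_2\le1$.

Set $W_0=W_m=0$, so that $(D^TW)_i=W_{i-1}-W_i$. Let $W^0$ be the linear interpolation of $W_{\tau_0},\dots,W_{\tau_{J+1}}$. Let $\Pi$ average rows within each segment. Then $\Pi D^TW=D^TW^0$.

We use two elementary facts. If $By=0$, then
$$\|Py\|\le\frac{\|B^*y\|}{\sigma_r(B^*)}\le\mathrm{Err}(B)\|y\|. \tag{A.2}$$
For a subspace $\mathcal U$ and a vector $v$, the Hahn–Banach theorem gives
$$\min\{\|v'\|_\infty:v'-v\in\mathcal U^\perp\}=\max\{\langle v,x\rangle:x\in\mathcal U,\ \|x\|_1\le1\}. \tag{A.3}$$

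**Lemma A.1.** *If the rows of $\hat B$ are constant on $I_j$, then for $0<t<L_j$,*
$$N_j(E,t)+\mu_2(W_{\tau_j+t}-W^0_{\tau_j+t})\in\ker\hat B.$$
*This vector is zero if $\mu_1=0$.*

*Proof.* Apply $N_j(\cdot,t)$ to $E=\hat B-B^*+\mu_1Q+\mu_2D^TW$. The bridges of $\hat B$, $B^*$ and $U_1U_2^T$ vanish, because their rows are constant on $I_j$. The bridge of $D^TW$ is $W^0_{\tau_j+t}-W_{\tau_j+t}$. The stated vector is therefore $\mu_1N_j(Q_\perp,t)$, and the rows of $Q_\perp$ lie in $\ker\hat B$. □

For the converse direction, consider a problem with no vector predictor and $\mu_1,\mu_2>0$. A *restricted solution* $\tilde B$ minimizes the objective subject to $B=\Pi B$. Define $\tilde R$ and $\tilde E$ from $\tilde B$ as above. Let $\tilde P$ project onto its row space $\tilde{\mathcal V}$.

Restricted optimality gives $\Pi\tilde R=\mu_1\Pi Q+\mu_2D^TW^0$ for subgradients $Q,W$ at $\tilde B$. Moreover $\Pi Q\in\partial\|\tilde B\|_*$, since $\|\Pi Q\|_2\le1$ and $\langle\Pi Q,\tilde B\rangle=\|\tilde B\|_*$. Thus
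$$B^*+\Delta-\tilde B=\mu_1\Pi Q,\qquad\text{where }\Delta=\Pi\tilde E-\mu_2D^TW^0. \tag{A.4}$$

**Lemma A.2.** *Suppose that $\|\Delta\|_2\le\mu_1/2$ and $\mu_1\le\sigma_r(B^*)/2$.*

*(a) $\tilde B$ has rank $r$, $\|\tilde B-B^*\|_2\le3\mu_1/2$, and $\|\tilde P-P\|_2\le\mathrm{Err}(\tilde B)$.*

*(b) Suppose also that a matrix $E'$ satisfies*
$$\Pi E'=0,\qquad E'\tilde P=(I-\Pi)\tilde E\tilde P,\qquad\|(I-\Pi)\tilde E-E'\|_2\le\mu_1/2,$$
*and that $W'_i=W^0_i-\mu_2^{-1}\sum_{l\le i}E'_l$ has $\|W'_i\|_\infty\le1$ for all $i\notin\{\tau_j\}$. Then $\tilde B$ solves the unrestricted problem. If the last inequalities are strict, every unrestricted solution is a restricted solution.*

*Proof.* (a) By (A.4) and [4], $\tilde B$ is obtained by soft-thresholding the singular values of $B^*+\Delta$ at $\mu_1$. By Weyl's inequality, the $r$th singular value exceeds $\mu_1$ and the later ones are at most $\mu_1/2$. This gives the rank and the error bound. Since the ranks agree, $\|\tilde P-P\|_2=\|P(I-\tilde P)\|_2$, and (A.2) applies.

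(b) Let $U_1,U_2$ contain the singular vectors of $\tilde B$. The proof of (a) shows that $\mu_1\Pi Q=\mu_1U_1U_2^T+A_\perp$, where $U_1^TA_\perp=0$, $A_\perp U_2=0$ and $\|A_\perp\|_2\le\mu_1/2$. The matrix $W'$ agrees with $W$ at the $\tau_j$, so it is a subgradient at $D\tilde B$. Also $\mu_2D^TW'=\mu_2D^TW^0+E'$. Hence
$$\tilde R-\mu_2D^TW'=\mu_1U_1U_2^T+A_\perp+\{(I-\Pi)\tilde E-E'\}.$$
The term in braces is annihilated by $U_2$ on the right and by $U_1^T=U_1^T\Pi$ on the left. So the right side is $\mu_1Q'$ with $Q'\in\partial\|\tilde B\|_*$, which is (A.1).

All solutions $B$ have the same fitted values and the same penalty value. Therefore
$$\mu_1\|B\|_*+\mu_2\|DB\|_1=\langle\tilde R,B\rangle=\mu_1\langle Q',B\rangle+\mu_2\langle W',DB\rangle.$$
This forces $DB$ to vanish wherever $|W'_{ik}|<1$. □

### A.2. Two Gaussian lemmas

The first lemma is Gordon's inequality [7] in the form given in [14].

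**Lemma A.3.** *Let the matrix $\Gamma$ and the vectors $g,h$ have independent $N(0,1)$ entries. For compact sets $\mathcal A,\mathcal B$, a continuous function $\Psi$ and $a\in\mathbb R$,*
$$\mathbb P\Big(\min_{x\in\mathcal A}\max_{y\in\mathcal B}\{\langle y,\Gamma x\rangle+\Psi(x,y)\}<a\Big)\le2\,\mathbb P\Big(\min_{x\in\mathcal A}\max_{y\in\mathcal B}\{\|x\|\langle g,y\rangle+\|y\|\langle h,x\rangle+\Psi(x,y)\}\le a\Big).$$

The second lemma is the source of equation (3.1).

**Lemma A.4.** *Let $0<\theta\le\pi$, $\rho=\rho(\theta)$, $\omega=\pi\rho$, $b=(\sin\omega)/\omega$ and $t_\theta=b/\sqrt{1-b^2}$. For independent $N(0,1)$ variables $S,T,Z$, put*
$$\bar s=\mathrm{sign}(S)\,\mathbf 1\{|S|\cos\tfrac\theta2>|T|\sin\tfrac\theta2\},\qquad u=(Z+t_\theta S)\,\mathbf 1\{\bar s(Z+t_\theta S)\le0\}.$$
*Then $\mathbb E uS=\mathbb E uT=0$ and $\mathbb E uZ=\mathbb E u^2=\rho$. Moreover $\mathbb P(\bar s=0)=\theta/\pi\le\rho$, and $t_\theta$ is decreasing in $\theta$.*

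*Proof.* The value of $\mathbb P(\bar s=0)$ follows from rotation invariance. Since $b$ decreases in $\omega$, $t_\theta$ decreases in $\theta$. If $\theta=\pi$, then $u=Z$ and the claims are clear.

Let $\theta<\pi$ and $\alpha=\omega-\theta/2$. Equation (3.1) says that $\cos\alpha=b\cos(\theta/2)$. Since $b<1$ and $-\theta/2<\alpha<\pi$, we get $\alpha>\theta/2$, that is, $\rho>\theta/\pi$.

Put $X=bS+\sqrt{1-b^2}Z$ and $A_\pm=S\cos\frac\theta2\pm T\sin\frac\theta2$. Let $\mathcal O=\{A_+,A_-,X>0\}$. The three correlations are $\cos\theta,\cos\alpha,\cos\alpha$, so the trivariate orthant formula gives
$$\mathbb P(\mathcal O)=\frac{2\pi-\theta-2\alpha}{4\pi}=\frac{1-\rho}2.$$
The event $\{\bar sX>0\}$ is the union of $\mathcal O$ and its reflection through the origin. Integration by parts in $Z$ therefore gives $\mathbb EuZ=\mathbb P(\bar sX\le0)=\rho$. The symmetry $T\mapsto-T$ gives $\mathbb EuT=0$.

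Next integrate by parts in $S$ over $S>S_0=|T|\tan\frac\theta2$. With $\phi$ the normal density,
$$\mathbb E[SX\mathbf 1_{\mathcal O}]=b\,\mathbb P(\mathcal O)+\mathbb E\big[\phi(S_0)(bS_0+\sqrt{1-b^2}Z)_+\big].$$
After the substitution $|T|=T'\cos\frac\theta2$, the last term becomes
$$\frac{2\cos\frac\theta2}{\sqrt{2\pi}}\,\mathbb E\big[\mathbf 1\{T'>0\}(bT'\sin\tfrac\theta2+\sqrt{1-b^2}Z)_+\big]=\frac{\cos\frac\theta2\,(b\sin\frac\theta2+\sin\alpha)}{2\pi}=\frac{\sin\omega}{2\pi}.$$
Here $T'$ is standard normal, and we used $\mathbb E[\mathbf 1\{T'>0\}(aT'+a'Z)_+]=(a+\sqrt{a^2+a'^2})/(2\sqrt{2\pi})$. Hence
$$\sqrt{1-b^2}\,\mathbb EuS=b-2\,\mathbb E[SX\mathbf 1_{\mathcal O}]=b\rho-\frac{\sin\omega}\pi=0.$$
Finally, $\mathbb Eu^2=\mathbb Eu(Z+t_\theta S)=\rho$. □

### A.3. Proofs

**Proof of Theorem 2.1.** The matrix $E-n^{-1}\sum_i\varepsilon_iX_i$ is the $B$-block of $I-n^{-1}(\mathbb X,\mathbb Z)^T(\mathbb X,\mathbb Z)$ applied to the estimation error. For a consistent tuning it is $o_P(n^{-1/2})$. Hence $G_n=\sqrt nE/\sigma$ tends to $G$ in distribution.

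Let $\Lambda(M)$ be the minimum of $\langle N_j(M,t),x\rangle$ over all $j$, all $0<t<L_j$ and all unit $x\in\mathcal C_j$, with $\min\emptyset=+\infty$. Then
$$\mathfrak p(B^*)=\mathbb P(\Lambda(G)\ge0)=\mathbb P(\Lambda(G)>0),$$
because the boundary of a convex set has measure zero.

(a) For interior $j$, let $\mathcal K_j=\{w:\bar s_{jk}w_k\le0\text{ for all }k\}$. If $w\in\mathcal K_j$ and $x\in\mathcal C_j$, then $w_kx_k\le0$ for all $k$.

Suppose that $\mathcal C_j$ contains some $x\ne0$. If $w\in\mathcal K_j$ and $Pw=0$, then $\langle w,x\rangle=0$, so $w$ is supported on the zeros of $x$. By Condition 2, $x$ has at most $r-1$ zeros, and $B^*w=0$ then forces $w=0$. By compactness, $\|Pw\|\ge c\|w\|$ on $\mathcal K_j$.

With probability tending to one, $W_{\tau_j}=s_j$ for all $j$. Suppose that this holds and that $\hat B$ has no false change point. Fix $j$ with $\mathcal C_j\neq\{0\}$, and write $N=N_j(E,t)$. By Lemma A.1, $N+w\in\ker\hat B$ for some $w\in\mathcal K_j$. By (A.2),
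$$c\|w\|\le\|N\|+\mathrm{Err}(\hat B)(\|N\|+\|w\|),$$
so $\|w\|\le C\|N\|$ once $\mathrm{Err}(\hat B)\le c/2$. For unit $x\in\mathcal C_j$ we obtain
$$\langle N,x\rangle\ge\langle N+w,x\rangle\ge-\|P(N+w)\|\ge-C\,\mathrm{Err}(\hat B)\|N\|.$$
Thus $\Lambda(G_n)\ge-o_P(1)$ on this event, and the portmanteau theorem proves (a).

(b) The Gram matrix tends to $I$, and the penalty divided by $n$ has Lipschitz constant $o(1)$. So the tuning is consistent. By (A.1), $\hat B$ is the unique minimizer of
$$\tfrac12\|B^*+\sigma G_n/\sqrt n-B\|_F^2+\mu_1\|B\|_*+\mu_2\|DB\|_1.$$
By (a) and the Skorokhod representation, it suffices to show that this minimizer has the right rank and signs for large $n$, whenever a deterministic sequence $G_n$ tends to some $G$ with $\Lambda(G)>0$.

Apply Lemma A.2 to this problem, in which $\tilde E=E=\sigma G_n/\sqrt n$. We have $\|\Delta\|_2=o(\mu_1)$ and $\mu_1\to0$. So $\tilde B\to B^*$ and $\tilde P\to P$. For large $n$, $\tilde B$ has rank $r$ and its jumps have signs $W_{\tau_j}=s_j$. We claim that for large $n$ and each $i=\tau_j+t$ with $0<t<L_j$,
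$$\langle W^0_i-\mu_2^{-1}N_j(E,t),x\rangle\le\|x\|_1\qquad\text{for all }x\in\tilde{\mathcal V}. \tag{A.5}$$
Otherwise, along a subsequence, there are unit vectors $x_n\in\tilde{\mathcal V}$ tending to some $x\in\mathcal V$, with
$$0\le\|x_n\|_1-\langle W^0_i,x_n\rangle<-\frac\sigma{\mu_2\sqrt n}\langle N_j(G_n,t),x_n\rangle.$$
The right side tends to zero, and $W^0_i$ is a strict convex combination of $s_j$ and $s_{j+1}$. Hence $x\in\mathcal C_j$. The same display gives $\langle N_j(G,t),x\rangle\le0$, contradicting $\Lambda(G)>0$.

By (A.3) and (A.5), choose $W'_i\in[-1,1]^q$ with $\tilde PW'_i=\tilde P(W^0_i-\mu_2^{-1}N_j(E,t))$. Set $W'_{\tau_j}=s_j$. The matrix $E'=\mu_2D^T(W'-W^0)$ has norm $O(\mu_2)=o(\mu_1)$ and meets all the hypotheses of Lemma A.2(b). Thus $\hat B=\tilde B$.

(c) Now Lemma A.1 gives $N_j(E,t)\in-\mathcal K_j$ for every interior $j$. On $I_j$ this prescribes the signs of $k_j$ scalar bridges. In the limit the bridges are independent, and each has the prescribed sign with probability $1/L_j$. □

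**Proof of Theorem 3.1.** Write $\sigma_n=\sigma/\sqrt n$, so that $\mu_1=C_1a_n$ and $\mu_2=C_2L\sigma_n\sqrt{\ell/q}$. We choose the constants in the order $C_2,C_1,C_3$.

*Step 1: restricted solutions.* Put $E^0=n^{-1}\sum_i\varepsilon_iX_i$ and $\mathcal GH=n^{-1}\sum_i\langle X_i,H\rangle X_i$. With probability at least $1-Ce^{-(m+q)}$,
$$\|E^0\|_2\le C\sigma_n\sqrt{m+q},\qquad\|\mathcal GH-H\|_2\le\delta_0\|H\|_*\quad\text{for all }H,$$
and under (G) also $\|\varepsilon\|\le2\sigma\sqrt n$. Here $\delta_0=0$ under (O), and $\delta_0=C\sqrt{(m+q)/n}$ under (G). The bound on $\mathcal G$ follows from Bernstein's inequality for the multilinear form $\langle(\mathcal G-I)uv^T,u'v'^T\rangle$ on $1/8$-nets of the four unit spheres, as in [5]. For large $C_3$ we have $r\delta_0\le1/96$.

Each row of $D^TW^0$ has norm at most $2\sqrt q/(\nu L)$. So for large $C_1$,
$$\|E^0\|_2+\mu_2\|D^TW^0\|_F\le\mu_1/4.$$
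Let $\tilde B$ be any restricted solution and $H=\tilde B-B^*$. Then $\tilde E=E^0+H-\mathcal GH$. Taking the inner product of (A.4) with $H$ gives
$$\langle\mathcal GH,H\rangle\le\tfrac14\mu_1\|H\|_*+\mu_1(\|B^*\|_*-\|\tilde B\|_*)\le3\sqrt r\mu_1\|H\|_F-\tfrac34\mu_1\|H\|_*.$$
The second step uses $\|B^*\|_*-\|B^*+H\|_*\le2\sqrt{2r}\|H\|_F-\|H\|_*$. This comes from splitting $H$ into a part of rank at most $2r$ and a part orthogonal to both singular subspaces of $B^*$ [11].

It follows that $\|H\|_*\le4\sqrt r\|H\|_F$, and hence $\langle\mathcal GH,H\rangle\ge\|H\|_F^2/2$. Therefore
$$\|H\|_F\le6\sqrt r\mu_1,\qquad\langle\mathcal GH,H\rangle\le18r\mu_1^2,\qquad\|\tilde E-E^0\|_2\le24r\delta_0\mu_1\le\mu_1/4.$$
So $\|\Delta\|_2\le\mu_1/2$, and Lemma A.2(a) applies for large $C_3$. Since $H=\Pi H$, we have $\|(DH)_{\tau_j}\|\le\sqrt{2/(\nu L)}\,\|H\|_2$. Thus every restricted solution has rank $r$ and
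$$\mathrm{Err}(\tilde B)\le3C_1\nu^{-1/2}a_n/\beta\le\kappa\nu/12. \tag{A.6}$$
In particular it has all $J$ change points. It remains to verify Lemma A.2(b) with strict inequalities.

*Step 2: the margin persists.* By (A.6) and Condition 4(b), $W_{\tau_j}$ differs from $s_j$ in at most $\kappa^2q/128+\kappa^2q/144\le\kappa^2q/64$ entries. So $\bar w_j=(W_{\tau_j}+W_{\tau_{j+1}})/2$ is within $\kappa\sqrt q/4$ of $\bar s_j$. The function $\psi_j$ is $2\sqrt q$-Lipschitz, and $\|\tilde P-P\|_2\le\kappa/12$. Hence
$$\|x\|_1-|\langle\bar w_j,x\rangle|\ge\tfrac12\kappa\sqrt q\,\|x\|\ge\tfrac12\kappa\|x\|_1\qquad\text{for }x\in\tilde{\mathcal V}. \tag{A.7}$$
By (A.3), there is $v_j\in\tilde{\mathcal V}^\perp$ with $\|\bar w_j+v_j\|_\infty\le1-\kappa/2$.

*Step 3: noise within segments.* Take $\tilde B$ to be the restricted solution of least Frobenius norm. Let $\xi_i$ be the rows of $(I-\Pi)\tilde E=(I-\Pi)\tilde R$.

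Under (O), these rows are independent of $\tilde B$, and each is Gaussian with covariance at most $\sigma_n^2I$. Under (G), $\tilde B$ and its residual vector $\tilde\varepsilon$ depend only on the $\Pi X_i$ and $\varepsilon$. Given these, each $\xi_i$ is centered Gaussian with covariance at most $n^{-2}\|\tilde\varepsilon\|^2I$. For large $C_3$, Step 1 gives $\|\tilde\varepsilon\|\le2\sigma\sqrt n+\sqrt{18rn}\,\mu_1\le3\sigma\sqrt n$.

In both cases, outside a further event of probability $1/(mq)$,
$$\max_i\|\tilde P\xi_i\|\le\zeta:=C_0\sigma_n\sqrt\ell,$$
where $C_0$ is an absolute constant. By (A.7), $\|x\|_1\ge\kappa\sqrt q\|x\|/2$ on $\tilde{\mathcal V}$. So (A.3) gives vectors with the same projections as the $\xi_i$ and sup norm at most $2\zeta/(\kappa\sqrt q)$. Centering them within each segment gives vectors $\xi'_i$ with zero segment sums and
$$\tilde P\xi'_i=\tilde P\xi_i,\qquad\|\xi'_i\|_\infty\le4\zeta/(\kappa\sqrt q).$$

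*Step 4: the certificate.* On $I_j$ put $h_t=2\min\{t,L_j-t\}/L_j$ and
$$E'_{\tau_j+t}=\xi'_{\tau_j+t}-\mu_2(h_t-h_{t-1})v_j,\qquad1\le t\le L_j.$$
The two equalities in Lemma A.2(b) hold. The vector $W^0_{\tau_j+t}$ equals $h_t\bar w_j$ plus $1-h_t$ times the value of $W$ at the nearer endpoint. The partial sums of the $\xi'_i$ can be bounded from either end of the segment. Therefore
$$\|W'_{\tau_j+t}\|_\infty\le1-\frac\kappa2h_t+\frac{2L\zeta}{\mu_2\kappa\sqrt q}\,h_t.$$
With $C_2=5C_0/\kappa^2$, this is less than one for $0<t<L_j$. Finally,
$$\|E'\|_F\le\sqrt m\Big(\frac{4\zeta}\kappa+\frac{4\mu_2\sqrt q}{\nu L}\Big).$$
So $\|E^0\|_2+\|E'\|_F\le\mu_1/4$ for large $C_1$. Together with Step 1, this gives $\|(I-\Pi)\tilde E-E'\|_2\le\mu_1/2$. □

**Proof of Theorem 3.2.** We may assume that $q$ is large. "With high probability" means with probability at least $1-Ce^{-cq}$.

Fix an interior segment and write $\theta=\theta_j$, $\rho=\rho(\theta)$ and $\bar s=\bar s_j$. Rotate $\mathbb R^r$ so that the two factor jumps have directions $(\cos\frac\theta2,\pm\sin\frac\theta2,0,\dots,0)$. Write $V=(S,T,\Gamma)$ with $S,T\in\mathbb R^q$, and put $V_1=(S,T)$. Then $\bar s_k$ is the function of $(S_k,T_k)$ in Lemma A.4, and $\Gamma$ is independent of $V_1$. The space $\mathcal V$ is the range of $V$. With high probability $\|V\|_2\le3\sqrt q$.

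For an independent $Z\sim N(0,I_q)$, define $u\in\mathbb R^q$ coordinatewise as in Lemma A.4. Since $t_\theta\le t_{\theta_0}$, its entries are sub-Gaussian uniformly in $\theta$.

(a) The event $\bar s_k=0$ has probability at least $\theta_0/\pi$. So $\mathbb E[\mathbf 1\{\bar s_k=0\}|(V_1a)_k|]$ is bounded below uniformly over unit $a\in\mathbb R^2$. Concentration on a finite net of the circle shows that, with high probability,
$$\psi_j(V_1a)\ge\sum_{k:\bar s_k=0}|(V_1a)_k|\ge c_0q\|a\|\quad\text{for all }a,$$
where $c_0\in(0,1)$ depends only on $\theta_0$. Since $\psi_j$ is $2\sqrt q$-Lipschitz,
$$\psi_j(V_1a+\Gamma v)\ge q(c_0\|a\|-6\|v\|). \tag{A.8}$$

If $r>2$, we need a second bound. Put $\eta=\delta c_0/96$. Let $\bar u$ be $u$ clipped to $[-M,M]$, where $M=M(\delta,\theta_0)$ is so large that
$$\mathbb E|u_k-\bar u_k|(|S_k|+|T_k|+|Z_k|)\le\eta/2.$$
Let $h\sim N(0,I_{r-2})$ be independent of the rest. By Lemma A.4 and Bernstein's inequality, with high probability,
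$$\|V_1^T\bar u\|\le\eta q,\qquad\langle Z,\bar u\rangle-\|\bar u\|\|h\|\ge q\big(\rho-\sqrt{\rho r/q}-\eta\big)>\delta q/4.$$
Since $\bar s_k\bar u_k\le0$, the vector $\bar u/M$ then lies in
$$\mathcal W=\{w:\|\bar s+w\|_\infty\le1,\ \|V_1^Tw\|\le\eta q/M\}.$$
Apply Lemma A.3 conditionally on $V_1$, with $g=Z$. With high probability,
$$\min_{\|v\|=1}\max_{w\in\mathcal W}\langle w,\Gamma v\rangle\ge\frac{\delta q}{4M}.$$
As $\psi_j(x)\ge\langle w,x\rangle$ for every $w\in\mathcal W$, it follows that
$$\psi_j(V_1a+\Gamma v)\ge\frac qM\Big(\frac\delta4\|v\|-\eta\|a\|\Big). \tag{A.9}$$

Use (A.8) when $\|v\|\le c_0\|a\|/12$, and (A.9) otherwise. For $x=V_1a+\Gamma v$ this gives $\psi_j(x)\ge cq\|(a,v)\|\ge c\sqrt q\|x\|/3$. Averaging over $\pm x$ gives the same lower bound for $\|x\|_1$. This covers the end segments, where $\psi_j(x)\ge\|x\|_1/2$.

A union bound over $j$ proves Condition 4(a). Each $d_j$ has i.i.d. centered Gaussian entries. So a binomial tail bound gives Condition 4(b) when $\nu$ is small in terms of $\kappa$.

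(b) *Step 1: a cone that stays away from $\mathcal V^\perp$.* Let $g_0\sim N(0,I_q)$ be independent of $V$. For a small $\eta\le\delta/8$, define
$$\mathcal K=\{w:\bar s_kw_k>0\text{ for at most }\eta q\text{ indices }k\},\qquad\mathcal Y=\{ag_0+w:a\ge0,\ w\in\mathcal K\}.$$
We show that with high probability
$$-g_0\notin\mathcal K\qquad\text{and}\qquad\|Py\|\ge c_1\|y\|\ \text{ for all }y\in\mathcal Y. \tag{A.10}$$

We have $\mathbb P(\bar s_k\ne0)\ge1-\rho\ge\delta$. So with high probability $\|g_0\|\le2\sqrt q$ and at least $\delta q/4$ indices have $\bar s_kg_{0k}\ge1/2$. Work on this event, which gives $-g_0\notin\mathcal K$. For a unit vector $y=ag_0+w\in\mathcal Y$, at least $\delta q/8$ indices have $\bar s_ky_k\ge a/2$. Hence
$$a\le6/\sqrt{\delta q},\qquad\|w\|\le13/\sqrt\delta.$$
In particular, the unit vectors of $\mathcal Y$ form a compact set.

Apply Lemma A.3, conditionally on $(V_1,g_0)$, to the minimum over this set of
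$$\max_{\|v\|=1}\langle v,\Gamma^Ty\rangle-t_\theta\langle S,y\rangle.$$
The comparison quantity is the minimum of $\|h\|-\langle Z+t_\theta S,y\rangle$, with independent $Z\sim N(0,I_q)$ and $h\sim N(0,I_{r-2})$. Write $Z+t_\theta S=u+x$. Then $x_kw_k\le0$ unless $\bar s_kw_k>0$, so
$$\langle Z+t_\theta S,y\rangle\le\|u\|+\frac6{\sqrt{\delta q}}|\langle g_0,x\rangle|+\frac{13}{\sqrt\delta}\max_{|A|\le\eta q}\|x_A\|.$$

The following three bounds hold with high probability:

- $|\langle g_0,x\rangle|\le\eta q$, because $x$ is independent of $g_0$ and $\|x\|\le C\sqrt q$.
- The last maximum is at most $C\sqrt{\eta\log(e/\eta)q}$, by a union bound over $A$, with $C$ depending only on $\theta_0$.
- $\|h\|-\|u\|\ge\sqrt q(\sqrt{r/q}-\sqrt\rho-\delta/8)\ge3\delta\sqrt q/8$.

For small $\eta$, the comparison quantity therefore exceeds $\delta\sqrt q/4$. So with high probability $\|\Gamma^Ty\|+t_\theta|\langle S,y\rangle|\ge\delta\sqrt q/4$ for all unit $y\in\mathcal Y$. Since $\|V^Ty\|\le3\sqrt q\|Py\|$, (A.10) follows.

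*Step 2: the noise supplies $g_0$.* Under (O), $E=n^{-1}\sum_i\varepsilon_iX_i$ does not depend on the tuning. Thus $N_j(E,1)$ is a positive multiple of a standard Gaussian vector $g_0$ independent of $V$.

Under (G), consider the problem restricted to matrices whose rows are constant on $I_j$. Its residual vector $\tilde\varepsilon$ is unique. The pair $(V,\tilde\varepsilon)$ is independent of the rows of the $X_i$ centered within $I_j$. Any unrestricted solution that is constant on $I_j$ has residual $\tilde\varepsilon$, so
$$N_j(E,1)=\frac1n\sum_i\tilde\varepsilon_iN_j(X_i,1).$$
If $\tilde\varepsilon\ne0$, this is again a positive multiple of such a $g_0$. If $\tilde\varepsilon=0$, then $R=0$ and (A.1) makes the penalty vanish at $\hat B$. That is impossible when $\mathrm{Err}(\hat B)<1$ and $(\lambda_1,\lambda_2)\ne(0,0)$.

*Step 3: the contradiction.* For a small $\nu'>0$, with high probability each $d\in\{d_j,d_{j+1}\}$ has at most $\eta q/4$ entries of absolute value at most $\nu'\|d\|/\sqrt q$. Suppose that a solution $\hat B$ is constant on $I_j$ and that
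$$\mathrm{Err}(\hat B)<\min\{c_1,\ \nu'\sqrt\eta/2\}.$$
Then $(W_{\tau_j},W_{\tau_{j+1}})$ agrees with $(s_j,s_{j+1})$ outside at most $\eta q$ columns. Hence $W_{\tau_j+1}-W^0_{\tau_j+1}\in\mathcal K$. Lemma A.1 and Step 2 now give a vector $y\in\mathcal Y\cap\ker\hat B$, which is nonzero because $-g_0\notin\mathcal K$. By (A.2), $\|Py\|<c_1\|y\|$. This contradicts (A.10). □
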